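# On Depth-Based Scale Curves of Nearly Minimum Volume

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The dispersion of a distribution on $\mathbb{R}^d$ may be described by the volumes of nested depth-based central regions, or by those of the smallest ellipsoids of given probability. The two curves agree for unimodal elliptical distributions. We ask whether one affine invariant depth can keep them comparable for all distributions with a density. If its central regions are convex, its curve at level $p$ cannot be bounded by any multiple of the minimum volume curve at a level below $\max\{(d-1+p)/d,\ d/(d+1)\}$. We construct weakly continuous affine invariant depths, with concentric ellipsoidal contours, that attain this level with volume factor $(d+1)^{(d+1)/2}$, or $d^{d/2}$ for symmetric unimodal distributions, up to any prescribed slack in level and factor. As the slack tends to zero, both factors are best possible for such contours in every dimension. With general convex contours, factor 1 is attained at level $(d+p)/(d+1)$, up to the same slack.

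## 1. Introduction and Preliminaries

The *scale curve* of Liu, Parelius and Singh (1999) records the volume $V_{F,D}(p)$ of the central region of probability $p$ determined by a depth function $D$. Wang and Serfling [**16**] study it together with a modified curve $V_F^*(p)$, the volume of the smallest ellipsoid of probability $p$. The first curve has the advantage that its regions are nested. The second measures directly how concentrated $F$ is. By Lemma 3.1 of [**16**], they coincide for unimodal elliptical $F$ and suitable affine invariant $D$.

What remains of this relation without a model? In the univariate case, for continuous and strictly increasing $F$, an interval of probability $(1+p)/2$ contains the equal-tailed interval of probability $p$. The length $V_F(p)$ of the latter therefore satisfies

$$V_F^*(p)\le V_F(p)\le V_F^*\Big(\frac{1+p}{2}\Big). \tag{1.1}$$

In higher dimensions the halfspace depth satisfies no upper bound of this kind, at any level or with any constant. Does some other affine invariant depth satisfy one? How far must the level be raised? And what is the cost in volume if the contours are to be ellipsoids? We show that the critical level is

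$$\ell_d(p)=\max\Big\{\frac{d-1+p}{d},\ \frac{d}{d+1}\Big\},$$

and that the critical volume factor for concentric ellipsoids is $\kappa_{d+1}$ in general and $\kappa_d$ for symmetric unimodal $F$, where $\kappa_d=d^{d/2}$. Our constructions come within any prescribed $\eta>0$ of these values.

Section 2 solves the underlying geometric problem, that of enclosing a chain of convex bodies in a chain of small concentric ellipsoids. In Section 3 we construct the depth functions (Theorems 3.1 and 3.2) and prove the lower bounds (Theorems 3.3 and 3.4). Sample versions, the halfspace depth, and open issues are taken up in Section 4. The rest of this section gives the formulation and reviews earlier work.

**Formulation.** Let $\mathcal P$ be the class of distributions on $\mathbb R^d$ having a density. Let $C_{F,D}(p)$ be the smallest region $\{x: D(x,F)\ge\alpha\}$ of probability at least $p$, and put

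$$V_{F,D}(p)=\operatorname{vol}C_{F,D}(p),\qquad V_F^*(p)=\inf\{\operatorname{vol}B: B\text{ an ellipsoid},\ F(B)\ge p\}.$$

We call $D$ *regular* if

(i) it is affine invariant;

(ii) for $F\in\mathcal P$, the function $D(\cdot,F)$ is continuous, has a unique maximizer and convex central regions, and vanishes at infinity;

(iii) whenever distributions $G_n$ converge weakly to $F\in\mathcal P$, the function $D(\cdot,G_n)$ is defined for large $n$ and converges uniformly to $D(\cdot,F)$.

Conditions (i) and (ii) give the four properties of Zuo and Serfling [**17**], with "center" understood as center of central symmetry. In (iii) the $G_n$ may be empirical distributions. Similarly, a point or convex body $A(G)$ is called *stable* if it is affine equivariant and, in the situation of (iii), $A(G_n)$ is defined for large $n$ and tends to $A(F)$ in the Hausdorff metric.

We call $F$ *symmetric unimodal* if it is a mixture of uniform distributions on convex bodies symmetric about a common point. This covers every density with symmetric convex upper level sets.

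"Centered" means centered at the origin, $\omega_d$ is the volume of the unit ball, $|\mu|$ is the total mass of a measure $\mu$, and $\preceq$ is the positive semidefinite order. For a convex body $K$, let $L(K)$ be the least volume of an ellipsoid containing it. For compact $K\subset\mathbb R^a$, put

$$\Delta(K)=\max\{|\det(y_1,\dots,y_a)|: y_1,\dots,y_a\in K\}.$$

The largest simplex in the unit ball of $\mathbb R^d$ is regular, with volume $\kappa_{d+1}/(d!\,\kappa_d)$. This fact and Hadamard's inequality give, for an ellipsoid $B$,

$$\kappa_d\,\omega_d\,\Delta(B)\le\begin{cases}\kappa_d\operatorname{vol}B&\text{if $B$ is centered,}\\ \kappa_{d+1}\operatorname{vol}B&\text{if }0\in B.\end{cases} \tag{1.2}$$

**Earlier work.** Einmahl and Mason (1992), Wang and Serfling [**16**], and Wang (2019) treat the sampling behavior of these curves. Our concern is a comparison that holds uniformly in $F$. The peeling used below is related to the ellipsoidal trimming of Titterington (1978) and the outlier removal of Dunagan and Vempala (2004). Its counting argument is the standard one for vertex covers (Bar-Yehuda and Even, 1981). The fraction $1/(d+1)$ is familiar from breakdown theory (Donoho and Gasko, 1992).

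Nested enclosing ellipsoids arise in streaming algorithms. Makarychev, Manoj and Ovsiankin [**10**, **11**] obtain dilation factors of order $\sqrt{d\log\rho}$ for symmetric bodies and $d\log\rho$ in general, where $\rho$ is a ratio of outer to inner radii. No bound uniform in $F$ follows, since $\rho$ is unrestricted. They also show in [**10**] that a monotone online algorithm cannot approximate the smallest enclosing ellipsoid within a dilation factor below $\sqrt d$. For chains generated by the powers of one matrix, the problem is one of quadratic Lyapunov functions, where the loss is usually measured by a condition number; see [**18**]. In Section 2 the whole chain is given in advance and the loss is measured by volume.

## 2. Nested ellipsoids about a chain of convex bodies

Section 2.1 establishes a determinant inequality. In Section 2.2 we deduce from it the existence of the ellipsoids, and in Section 2.3 we show that the constants are exact.

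**2.1. A determinant inequality.** Fix convex bodies $K_1\subset\dots\subset K_m$ in $\mathbb R^d$.

LEMMA 2.1. *For each $k$, let $\nu_k$ be a finitely supported measure on $K_k$ and let $A_k\succeq0$. Suppose that*

$$\sum_{i\le k}A_i\preceq\sum_{i\le k}\int yy'\,d\nu_i(y),\qquad 1\le k\le m. \tag{2.1}$$

*Then*

$$\sum_{k=1}^m\Big(\frac{\det A_k}{\Delta(K_k)^2}\Big)^{1/d}\le\sum_{k=1}^m|\nu_k|. \tag{2.2}$$

PROOF. We follow the difference of the two sides of (2.1), controlling the determinants of all its linear images. The device is modeled on weak log-majorization. For $P\succeq0$ and a convex body $K$, say that $\sigma\in[0,\infty)^d$ *dominates* $(P,K)$ if

$$\det(\Phi P\Phi')\le\sigma_1\cdots\sigma_a\,\Delta(\Phi K)^2 \tag{2.3}$$

for every $1\le a\le d$ and every $a\times d$ matrix $\Phi$. Inequality (2.3) is unaffected by multiplying $\Phi$ on the left by an invertible matrix. Suppose that $\sigma$ dominates $(P,K)$. We record three rules.

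(a) *If $K\subset\tilde K$, then $\sigma$ dominates $(P,\tilde K)$.* This is immediate.

(b) *If $y\in K$ and $w\ge0$, then $(\sigma_1+w,\dots,\sigma_d+w)$ dominates $(P+wyy',K)$.*

Only the case $\Phi y\ne0$ needs proof, and we may then assume that $\Phi y=e_a$, the last coordinate vector. Let $\Psi$ consist of the first $a-1$ rows of $\Phi$. Taking $\Phi y$ as the last vector in the definition of $\Delta(\Phi K)$ gives $\Delta(\Psi K)\le\Delta(\Phi K)$, where empty determinants equal 1. Hence

$$\det(\Phi(P+wyy')\Phi')=\det(\Phi P\Phi')+w\det(\Psi P\Psi')\le\sigma_1\cdots\sigma_{a-1}(\sigma_a+w)\,\Delta(\Phi K)^2.$$

(c) *Let $0\preceq A\prec P$, and let $c_1\le\dots\le c_d$ be the eigenvalues of $P^{-1}A$. Then the vector with entries $(1-c_a)\sigma_a$ dominates $(P-A,K)$, and*

$$\Big(\frac{\det A}{\Delta(K)^2}\Big)^{1/d}\le\frac1d\sum_{a=1}^dc_a\sigma_a. \tag{2.4}$$

For the first assertion we may assume that $\Phi$ has rank $a$, and then that $\Phi P^{1/2}$ has orthonormal rows. Then $\Phi(P-A)\Phi'$ is a compression of $I-P^{-1/2}AP^{-1/2}$. By eigenvalue interlacing, its determinant is at most $(1-c_1)\cdots(1-c_a)$. Since $\det(\Phi P\Phi')=1$, the assertion follows from (2.3). For the second, (2.3) with $\Phi=I$ gives

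$$\det A=c_1\cdots c_d\det P\le\Delta(K)^2\prod_ac_a\sigma_a,$$

and we apply the arithmetic-geometric mean inequality.

Now add arbitrarily small masses to $\nu_1$ at $d$ linearly independent points of $K_1$, so that all the inequalities (2.1) become strict. Start from $P=0$ and $\sigma=0$. For $k=1,\dots,m$ in turn, pass to $K_k$ by (a), add the atoms of $\nu_k$ by (b), and subtract $A_k$ by (c). At stage $k$ the mean of the entries of $\sigma$ rises by $|\nu_k|$. By (2.4) it then falls by at least the $k$th term on the left of (2.2). The mean starts at zero and ends nonnegative, which gives (2.2). □

**2.2. Existence of the ellipsoids.** The following bound depends on neither the length nor the range of scales of the chain.

THEOREM 2.1 (Nested enclosing ellipsoids). *For any convex bodies $K_1\subset\dots\subset K_m$ in $\mathbb R^d$ there are centered ellipsoids $E_1\subset\dots\subset E_m$ with*

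$$K_k\subset E_k,\qquad\operatorname{vol}E_k\le\kappa_d\,\omega_d\,\Delta(K_k),\qquad1\le k\le m.$$

*In particular, $\operatorname{vol}E_k\le\kappa_dL(K_k)$ if $K_k=-K_k$, and $\operatorname{vol}E_k\le\kappa_{d+1}L(K_k)$ if $0\in K_k$.*

PROOF. Consider $m$-tuples $(A_1,\dots,A_m)$ of symmetric matrices. Let $\mathcal U$ consist of those satisfying (2.1) for some $\nu_1,\dots,\nu_m$ with $\sum|\nu_k|<1$. This set is convex and contains a neighborhood of zero. Let $\mathcal C$ consist of the positive semidefinite tuples for which the left side of (2.2) is at least 1. It is convex because $\det^{1/d}$ is concave.

By Lemma 2.1 the two sets are disjoint. Hence there are symmetric matrices $Q_k$ such that $\sum_k\operatorname{tr}(A_kQ_k)$ is at most 1 on $\mathcal U$ and at least 1 on $\mathcal C$. We test this on tuples whose unspecified entries are zero.

- For $y\in K_k$ and $0<t<1$, the tuple with $A_k=tyy'$ lies in $\mathcal U$. Thus $y'Q_ky\le1$ on $K_k$.
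- For every $x$ and $t>0$, the tuple with $A_k=-txx'$ and $A_{k+1}=txx'$ lies in $\mathcal U$, as does the one with $A_m=-txx'$. Thus $Q_1\succeq\dots\succeq Q_m\succeq0$.
- The tuple with $A_k=A$ lies in $\mathcal C$ whenever $A\succ0$ and $\det A=\Delta(K_k)^2$. The infimum of $\operatorname{tr}(AQ_k)$ over such $A$ is $d\,(\Delta(K_k)^2\det Q_k)^{1/d}$. Thus $\Delta(K_k)^2\det Q_k\ge d^{-d}$.

The ellipsoids $E_k=\{x:x'Q_kx\le1\}$ are as required. The last statement follows from (1.2), since the smallest ellipsoid about a symmetric body is centered. □

**2.3. Exactness of the constants.** The examples come from the summing basis, a standard source of counterexamples in Banach space theory.

THEOREM 2.2. *Suppose that every finite chain of convex bodies $K_k\subset\mathbb R^d$ containing the origin admits nested centered ellipsoids $E_k\supset K_k$ with $\operatorname{vol}E_k\le\kappa L(K_k)$. Then $\kappa\ge\kappa_{d+1}$. If this is assumed only for origin-symmetric bodies, then $\kappa\ge\kappa_d$.*

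PROOF. Put $v_a=e_1+\dots+e_a$. In the two cases take, respectively,

$$K=\operatorname{conv}\{0,v_1,\dots,v_d\}\qquad\text{and}\qquad K=\operatorname{conv}\{\pm v_1,\dots,\pm v_d\}.$$

Since $\det(v_1,\dots,v_d)=1$, we have $L(K)=\omega_d\kappa_d/\kappa_{d+1}$ in the first case and $L(K)=\omega_d$ in the second. It therefore suffices to prove that $\kappa L(K)\ge\omega_d\kappa_d$.

Let $\Pi_a$ be the projection onto the first $a$ coordinates, so that $\Pi_aK\subset K$. For an integer $n\ge2$, let $\Lambda$ be diagonal with entries $\exp(-n^{2a-2d})$, $1\le a\le d$. These decrease with $a$, so $\Lambda$ is a convex combination of $0,\Pi_1,\dots,\Pi_d$. Hence $\Lambda K\subset K$.

Apply the hypothesis to $K_k=\Lambda^{-k}K$, $1\le k\le m$, and write $\Lambda^kE_k=\{x:x'R_kx\le1\}$. Then $\Lambda R_{k+1}\Lambda\preceq R_k$, and each $R_k$ belongs to the compact convex set

$$\mathcal R=\big\{R\succeq0:\ y'Ry\le1\text{ on }K,\ \ \det R\ge(\omega_d/(\kappa L(K)))^2\big\}.$$

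Average over $k$ and let $m\to\infty$ along a subsequence. This gives $R\in\mathcal R$ with $\Lambda R\Lambda\preceq R$, and so $\Lambda^jR\Lambda^j\preceq R$ for all $j\ge1$.

For $a<d$ and $j=n^{2d-2a-1}$, we have $\Lambda^j\to\Pi_a$ as $n\to\infty$. A further subsequence thus gives $R\in\mathcal R$ with $\Pi_aR\Pi_a\preceq R$ for every $a<d$. A projection of norm at most one in an inner product space is orthogonal, so $R$ is diagonal. Consequently $\operatorname{tr}R=v_d'Rv_d\le1$, whence $\det R\le d^{-d}$. Since $R\in\mathcal R$, the required inequality follows. □

## 3. Depth functions with nearly minimal scale curves

In Section 3.1 we extract from $F$ a stable chain of convex bodies. Section 3.2 turns it into depth functions, and Section 3.3 gives the lower bounds.

**3.1. Peeling by determinants.** For a finite measure $\mu$ and $\alpha>0$, write

$$T_\alpha(\mu)=\{x:\mu(H)\ge\alpha\text{ for every closed halfspace }H\ni x\}.$$

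This set is compact and convex. By the centerpoint theorem of Rado (1946), it is nonempty for $\alpha\le|\mu|/(d+1)$. For $0<\alpha<\beta<|\mu|/(d+1)$, let $T_{\alpha,\beta}(\mu)$ be the convex set whose support function is the average of those of $T_\gamma(\mu)$ over $\alpha\le\gamma\le\beta$. It lies between $T_\beta(\mu)$ and $T_\alpha(\mu)$, is affine equivariant, and increases with $\mu$. For a convex set $K$, put $K^\tau=K+\tau(K-K)$.

LEMMA 3.1. *Let $\mu$ have a density and let $0<\alpha<\beta<|\mu|/(d+1)$.*

(a) *$T_{\alpha,\beta}(\mu)$ is a convex body, and $T_{\alpha,\beta}(\mu_n)\to T_{\alpha,\beta}(\mu)$ whenever $\mu_n\to\mu$ weakly.*

(b) *For $0<\tau\le1$, the complement of $T_\beta(\mu)^\tau$ has $\mu$-measure at most $N\beta$, where $N=(1+6d/\tau)^d$.*

PROOF. (a) The halfspace depth of $\mu$ is continuous and its maximum exceeds $\beta$, so $T_\beta(\mu)$ has interior points. Weak convergence to a measure with a density is uniform over convex Borel sets (Ranga Rao, 1962). Hence there are $\varepsilon_n\to0$ such that

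$$T_{\gamma+\varepsilon_n}(\mu)\subset T_\gamma(\mu_n)\subset T_{\gamma-\varepsilon_n}(\mu),\qquad\alpha\le\gamma\le\beta,$$

for large $n$. On integrating over $\gamma$, we find that the averaged support functions differ by $O(\varepsilon_n)$, uniformly on the unit sphere.

(b) Write $T=T_\beta(\mu)$. By John (1948), we may assume after an affine transformation that $T$ lies between the centered balls of radii 1 and $d$. Then $T^\tau\supset(1+\tau)T$. A closed halfspace of measure less than $\beta$ misses $T$, so it has the form $H_u=\{x:u'x\ge1\}$ with $\|u\|<1$. Among these vectors $u$ choose a maximal $\tau/(3d)$-separated set $U$. It has at most $N$ elements.

Let $x\notin(1+\tau)T$ with $\|x\|\le3d$. The point $x/(1+\tau)$ lies in one of the halfspaces $H_u$, so $u'x\ge1+\tau$. Therefore $x\in H_{u_0}$ for some $u_0\in U$. A point with $\|x\|>3d$ is covered by the halfspace that covers $3dx/\|x\|$. Thus at most $N$ halfspaces, each of measure less than $\beta$, cover the complement of $T^\tau$. □

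We use two kernels $h(x_1,\dots,x_r)$:

$$h=\det(x_1-x_{d+1},\dots,x_d-x_{d+1}),\qquad r=d+1, \tag{3.1}$$

$$h=\det(x_1-z,\dots,x_d-z),\qquad r=d, \tag{3.2}$$

where $z=z(F)$ is a stable point. In both cases $h$ is affine in each argument and $|h|$ is symmetric. For compact $K$, let $\Delta_h(K)$ be the maximum of $|h|$ with all arguments in $K$.

LEMMA 3.2. *Fix one of these kernels and $0<\eta<1$. There is a finite chain of stable convex bodies $C_k(F)$, whose length does not depend on $F$, with the following property. If $F\in\mathcal P$, $0<p<1$, and $B$ is a compact set with*

$$F(B)\ge1-\frac{1-p}{r}+\eta, \tag{3.3}$$

*then for some $k$ we have $F(C_k)\ge p$ and $\Delta_h(C_k)\le(1+\eta)\Delta_h(B)$.*

PROOF. Define $\tau$ by $(1+2\tau)^r=1+\eta$, take $N$ from Lemma 3.1, and put $\alpha=\eta/(8N)$ and $\delta=\alpha^r/2$. The index $k$ runs over the integers $k\ge0$ with $1-k\delta\ge\eta/4$.

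*Construction.* Put $\mu_0=F$. Given $\mu_k$ of mass $1-k\delta$, let

$$t_k=\inf\{t\ge0:\mu_k^{\otimes r}(|h|>t)\le\delta\}.$$

Let $\pi_k$ be the part of $\mu_k^{\otimes r}$ of mass $\delta$ on which $|h|$ is largest. It consists of the restriction to $\{|h|>t_k\}$, together with a constant fraction of the restriction to $\{|h|=t_k\}$ when that set has positive mass. The first marginal of $\pi_k$ is at most $\mu_k$, and we subtract it from $\mu_k$ to obtain $\mu_{k+1}$. Both $\mu_k$ and $t_k$ decrease with $k$. Since $2\alpha<|\mu_k|/(d+1)$, we may define

$$K_k=T_{\alpha,2\alpha}(\mu_k),\qquad C_k=K_k^\tau.$$

These sets also decrease with $k$.

*Stability.* An affine transformation multiplies $|h|$ by a constant, so the construction is equivariant. Let $G_n\to F\in\mathcal P$, mark the corresponding objects by $n$, and suppose inductively that $\mu_{k,n}\to\mu_k$. By tightness, any subsequence has a further subsequence along which $\pi_{k,n}\to\pi$ and $t_{k,n}\to t$.

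The kernels converge locally uniformly. Hence $\pi$ is carried by $\{|h|\ge t\}$, and the nonnegative measure $\mu_k^{\otimes r}-\pi$ is carried by $\{|h|\le t\}$. The level sets of $|h|$ are Lebesgue null and $|\pi|=\delta$, so $\pi=\pi_k$. Thus $\mu_{k+1,n}\to\mu_{k+1}$. Stability of $C_k$ now follows from Lemma 3.1(a).

*Probability.* Condition (3.3) implies $1-p\ge\eta$. Let $k$ be the largest integer with $1-k\delta\ge p+\eta/4$. By Lemma 3.1(b),

$$F(C_k)\ge\mu_k(C_k)\ge1-k\delta-2N\alpha\ge p.$$

*Determinants.* We show that

$$\Delta_h(K_k)\le t_k\le\Delta_h(B). \tag{3.4}$$

Take $x_1,\dots,x_r\in K_k\subset T_\alpha(\mu_k)$. Changing the sign of $h$ if necessary, let $s=h(x_1,\dots,x_r)\ge0$. The set of $y_1$ with $h(y_1,x_2,\dots,x_r)\ge s$ is either all of $\mathbb R^d$ or a closed halfspace containing $x_1$. It therefore has $\mu_k$-measure at least $\alpha$. For each such $y_1$ the same reasoning applies to the second argument, and so on. By Fubini's theorem, $\mu_k^{\otimes r}(|h|\ge s)\ge\alpha^r>\delta$, whence $s\le t_k$.

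Next suppose that $t_k>\Delta_h(B)$. Then each of $\pi_0,\dots,\pi_k$ is carried by tuples having at least one point outside $B$. By symmetry, each of their first marginals gives mass at least $\delta/r$ to the complement of $B$. These marginals add up to at most $F$, so

$$1-F(B)\ge\frac{(k+1)\delta}{r}>\frac{1-p-\eta/4}{r}.$$

This contradicts (3.3) and proves (3.4).

Finally, each point of $C_k$ is an affine combination of points of $K_k$ with coefficients $1,\tau,-\tau$. Hence $\Delta_h(C_k)\le(1+2\tau)^r\Delta_h(K_k)$. □

**3.2. The depth functions.** A stable chain is converted into a depth by interpolation.

LEMMA 3.3. *Let $A_1\subset\dots\subset A_m$ be stable convex bodies, let $z$ be a stable interior point of $A_1$, and let $\eta>0$. There is a regular depth $D$ such that, for $F\in\mathcal P$,*

$$V_{F,D}(p)\le(1+\eta)\operatorname{vol}A_k\qquad\text{whenever }F(A_k)\ge p.$$

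*If the $A_k$ are ellipsoids with center $z$, so are the central regions of $D$.*

PROOF. Put $g_k(x)=\inf\{t>0:x-z\in t(A_k-z)\}$. Define $g_s$ for real $s\ge0$ by interpolating $g_s^2$ linearly between consecutive integers, with $g_s=g_1$ for $s\le1$ and $g_s=g_m$ for $s\ge m$. Then $g_s(x)$ is nonincreasing in $s$. Fix an increasing homeomorphism $\psi$ of $[0,\infty)$ with $\psi(1)=1$ and $\psi(m)^d\le1+\eta$. Let $O(x)$ be the unique root $s$ of $g_s(x)=\psi(s)$, and put $D=1/(1+O)$.

The central regions are $R(s)=\{x:g_s(x)\le\psi(s)\}$. They are compact and convex, with $R(0)=\{z\}$, and for $s>0$ they are ellipsoids with center $z$ if the $A_k$ are.

Since $g_s(x)-\psi(s)$ is strictly decreasing in $s$, its root depends continuously on $(x,z,A_1,\dots,A_m)$. Also, each $R(s)$ stays bounded when the chain and $z$ converge. These facts and equivariance give regularity. The volume bound holds because $R(k)$ is the dilate of $A_k$ about $z$ by the factor $\psi(k)\in[1,\psi(m)]$. □

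We first obtain a multivariate form of the upper bound in (1.1).

THEOREM 3.1 (Convex contours). *For each $d\ge1$ and $\eta>0$ there is a regular depth $D$ such that*

$$V_{F,D}(p)\le(1+\eta)\,V_F^*\Big(\frac{d+p}{d+1}+\eta\Big)$$

*for all $F\in\mathcal P$ and all $p\in(0,1)$ for which the level on the right is less than 1.*

PROOF. Since $\eta$ may be decreased, it is enough to obtain the factor $(1+\eta)^2$ for small $\eta$. Apply Lemma 3.2 with the kernel (3.1). Then apply Lemma 3.3 to the resulting chain, with $z$ the centroid of its smallest member.

Here $\Delta_h(C)/d!$ is the volume of the largest simplex in $C$. By a theorem of Macbeath (1951), ellipsoids minimize this quantity among convex bodies of given volume. Thus, for an ellipsoid $B$ satisfying (3.3), the inequality $\Delta_h(C_k)\le(1+\eta)\Delta_h(B)$ implies $\operatorname{vol}C_k\le(1+\eta)\operatorname{vol}B$. Take the infimum over $B$. □

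With ellipsoidal contours the comparison becomes two-sided.

THEOREM 3.2 (Ellipsoidal contours). *For each $d\ge1$ and $\eta>0$ there is a regular depth $D$, whose central regions are concentric ellipsoids, such that for all $F\in\mathcal P$*

$$V_F^*(p)\le V_{F,D}(p)\le(1+\eta)\,\kappa_{d+1}\,V_F^*(\ell_d(p)+\eta). \tag{3.5}$$

*For symmetric unimodal $F$, the same depth satisfies*

$$V_{F,D}(p)\le(1+\eta)\,\kappa_d\,V_F^*\Big(\frac{d-1+p}{d}+\eta\Big). \tag{3.6}$$

*Each bound holds for all $p\in(0,1)$ for which the level on its right is less than 1.*

PROOF. It is enough to obtain the factor $(1+\eta)^3$ for $\eta<1/(d+1)$. Let $z$ be the centroid of $T_{\alpha,\beta}(F)$, where

$$\alpha=\frac1{d+1}-\frac\eta2,\qquad\beta=\frac1{d+1}-\frac\eta4.$$

This point is stable. It lies in every closed convex set of probability at least $d/(d+1)+\eta$, since otherwise a closed halfspace containing it would have probability less than $\alpha$.

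Apply Lemma 3.2 with the kernel (3.2), and renumber the chain as $C_1\subset\dots\subset C_m$. To select enclosing ellipsoids in a stable way, fix $M>0$ with $m^{1/(2M)}\le1+\eta$ and minimize

$$\sum_{k=1}^m\big(\Delta(C_k-z)^2\det Q_k\big)^{-M}$$

subject to $Q_1\succeq\dots\succeq Q_m\succ0$ and $y'Q_ky\le1$ on $C_k-z$. The feasible set is convex and bounded. The objective is strictly convex and tends to infinity at singular matrices. Hence there is a unique minimizer, and the ellipsoids $A_k=\{x:(x-z)'Q_k(x-z)\le1\}$ are equivariant.

The problem depends only on the symmetric convex hulls of the sets $C_k-z$. If these hulls change within a dilation factor $1+\varepsilon$, multiplication by $(1+\varepsilon)^{-2}$ carries each feasible set into the other. So limit points of minimizers are minimizers of the limiting problem, and the $A_k$ are stable.

By Theorem 2.1 the minimum is at most $m\,d^{dM}$. Therefore

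$$C_k\subset A_k,\qquad\operatorname{vol}A_k\le(1+\eta)\,\kappa_d\,\omega_d\,\Delta(C_k-z).$$

Let $D$ be given by Lemma 3.3. For any ellipsoid $B$ with $F(B)\ge(d-1+p)/d+\eta$, we obtain

$$V_{F,D}(p)\le(1+\eta)^3\,\kappa_d\,\omega_d\,\Delta(B-z).$$

If $F(B)\ge\ell_d(p)+\eta$, then $z\in B$, and (1.2) gives the upper bound in (3.5). The lower bound holds because the central regions are ellipsoids.

If $F$ is symmetric unimodal, then $z$ is its center, by equivariance. Two symmetric convex bodies overlap most when their centers coincide (Anderson, 1955). Translating $B$ to have center $z$ therefore does not decrease $F(B)$, and the first case of (1.2) gives (3.6). □

**3.3. Optimality of the level and of the volume factor.** The first lower bound uses only convexity and invariance.

THEOREM 3.3 (The critical level). *Let $D$ be any affine invariant depth on $\mathcal P$ with convex central regions. If $0<p<1$ and $0<q<\ell_d(p)$, then*

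$$\sup_{F\in\mathcal P}\frac{V_{F,D}(p)}{V_F^*(q)}=\infty.$$

*If $q<(d-1+p)/d$, the supremum over symmetric unimodal $F$ is already infinite.*

PROOF. Suppose first that $q<(d-1+p)/d$. Choose $0<\varepsilon<p$ with $q\le1-(1-p+\varepsilon)/d$. Let $F$ put mass $p-\varepsilon$ uniformly on $[-1,1]^d$. Let it put mass $(1-p+\varepsilon)/d$ uniformly on each of the $d$ boxes obtained by stretching one coordinate of this cube by a large factor $M$. Omitting one box shows that $V_F^*(q)=O(M^{d-1})$.

The open cube $(-\varepsilon M,\varepsilon M)^d$ has probability less than $p$, so $C_{F,D}(p)$ contains a point outside it. This region is convex and invariant under permutations and sign changes of the coordinates. It therefore contains all the points $\pm\varepsilon Me_i$, and its volume is at least $(2\varepsilon M)^d/d!$. Let $M\to\infty$.

Suppose next that $q<d/(d+1)$. Let $F$ be uniform on the union of the unit balls about the vertices of a regular simplex of circumradius $M$. Omitting one ball gives $V_F^*(q)=O(M^{d-1})$. The region $C_{F,D}(p)$ meets one of the balls, and by invariance it meets all of them. For large $M$ its volume is thus at least a constant multiple of $M^d$. □

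The second lower bound uses neither invariance nor continuity, and allows any change of level.

THEOREM 3.4 (The critical factor). *Let $\phi:(0,1)\to(0,1)$ be any function. Suppose that, for every $b<1$ and every $F\in\mathcal P$, there are nested concentric ellipsoids $E(p)$ with*

$$F(E(p))\ge p,\qquad\operatorname{vol}E(p)\le\kappa\,V_F^*(\phi(p)),\qquad0<p\le b.$$

*Then $\kappa\ge\kappa_{d+1}$. If this is assumed only for symmetric unimodal $F$, then $\kappa\ge\kappa_d$.*

PROOF. Take any chain $K_1\subset\dots\subset K_m$ of convex bodies containing the origin, symmetric about it in the second case. For $0<\rho<1/2$, put $K_0=\rho K_1$. Starting from $\varepsilon_0=1/2$, define

$$p_k=1-\rho\varepsilon_k,\qquad\varepsilon_{k+1}=\tfrac12\min\{\varepsilon_k,\ 1-\phi(p_k)\}.$$

Let $F$ put mass $\varepsilon_k$ uniformly on $K_k$ for $0\le k\le m$, and the remaining mass uniformly on $K_0$.

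We have $F(K_k)\ge1-2\varepsilon_{k+1}\ge\phi(p_k)$, so $V_F^*(\phi(p_k))\le L(K_k)$. Apply the hypothesis with $b=p_m$. Then $E(p_k)$ has volume at most $\kappa L(K_k)$, and it covers at least the fraction $1-\rho$ of $K_k$.

Ellipsoids of bounded volume that cover half of a given convex body lie in a compact family, because each contains a ball of fixed radius inside that body. Applied to $\rho^{-1}E(p_0)$, this shows that the common center is $O(\rho)$. Letting $\rho\to0$ along a subsequence, we obtain nested centered ellipsoids $E_k\supset K_k$ with $\operatorname{vol}E_k\le\kappa L(K_k)$ for $1\le k\le m$. Theorem 2.2 applies. □

Taking $\phi=(1+\ell_d)/2$, we see that neither $\kappa_{d+1}$ in (3.5) nor $\kappa_d$ in (3.6) can be replaced by a smaller constant that serves for all $\eta>0$.

## 4. Complements

**Sample versions.** Let $D$ be the depth of Theorem 3.1 or 3.2, let $F$ have an everywhere positive density, and let $F_n$ be the empirical distribution of a random sample. Then the sample scale curve converges almost surely to $V_{F,D}$, uniformly on each $[a,b]\subset(0,1)$.

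Indeed, almost surely $F_n\to F$ weakly. By stability, the sample regions $R_n(s)$ of Lemma 3.3 then converge to $R(s)$ for each $s>0$. Hence $\operatorname{vol}R_n(s)\to\operatorname{vol}R(s)$, and Ranga Rao's theorem gives $F_n(R_n(s))\to F(R(s))$. Both limits are continuous and strictly increasing in $s$. The sample curves thus converge pointwise to a continuous limit, and monotonicity makes the convergence uniform on $[a,b]$.

**The halfspace depth.** For $d\ge2$ and any $p,q\in(0,1)$, the ratio $V_{F,D}(p)/V_F^*(q)$ is unbounded on $\mathcal P$ when $D$ is the halfspace depth. To see this, take $0<\varepsilon<\min\{p,1-q\}$ and $M\ge4$. Let $F$ put mass $\varepsilon$ uniformly on the unit ball about $Me_1$, and the rest uniformly on

$$S_\rho=\{x:1-\rho\le\|x\|\le1,\ x_1\le-1/2\}.$$

Then $V_F^*(q)\le\omega_d$. For $x\in S_\rho$, the halfspace $\{y:x'y\ge\|x\|^2\}$ misses the distant ball and has probability $O(\rho^{(d-1)/2})$. The region $C_{F,D}(p)$ must meet $S_\rho$, so its depth threshold tends to zero with $\rho$. For small $\rho$ it therefore also contains the ball of radius $1/2$ about $Me_1$. By convexity its volume is at least a constant multiple of $M$.

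**The role of affine invariance.** The dependence of $\ell_d$ on the dimension is caused by invariance. Without it one can use the doubling device from online bidding (Chrobak, Kenyon, Noga and Young, 2008). For $F\in\mathcal P$ and $j\ge2$, choose an ellipsoid $B_j$ of probability at least $1-2^{-j}$ and volume at most $2V_F^*(1-2^{-j})$. The convex sets $\bigcap_{i\ge j}B_i$ are nested and have probability at least $1-2^{1-j}$. The least $j\ge2$ with $1-2^{1-j}\ge p$ gives a region of probability at least $p$ and volume at most $2V_F^*((3+p)/4)$. For $d\ge5$, Theorem 3.3 shows that no affine invariant depth with convex regions can match this.

**Open issues.** We have determined the volume factor only for concentric ellipsoids. If the centers may vary with $p$, the best factor for affine invariant depths with ellipsoidal contours lies between $\kappa_d$ and $\kappa_{d+1}$, since invariance forces a common center at symmetric $F$. The ratio of these bounds is less than $\sqrt{e(d+1)}$. We also do not know whether a regular depth can achieve Theorem 3.1 with $\eta=0$. Finally, we have not addressed efficient computation of the depths or the limit distribution of their sample scale curves.
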